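\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KM}{\mathcal{V}_\rho}
\newcommand{\eps}{\varepsilon}
\newcommand{\sr}{\sqrt{\rho}}

\begin{document}

\title{A short proof of sample-efficient Hamiltonian learning\\ at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anshu, Arunachalam, Kuwahara and Soleimanifar showed that a local quantum Hamiltonian can be learned from polynomially many copies of its Gibbs state, at any temperature. We give a short, self-contained proof of their theorem. On any interaction graph of bounded degree, it shows that $\cO(e^{\cO(\beta)}\beta^{-2}\eps^{-2}m^3\log(m/\delta))$ copies determine the $m$ coefficients to $\ell_2$-error $\eps$ with probability $1-\delta$.

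The difficult step is the strong convexity of the log-partition function. We obtain it by estimating a weighted norm of a single local commutator in two ways: from above by the Cauchy--Schwarz inequality, and from below by the three-lines theorem. The proof needs no Lieb--Robinson bound, quasi-local operator, energy cutoff or series expansion.
\end{abstract}

\section{Introduction}

Inferring the interactions of a system from observations at equilibrium is a basic task in both statistics and physics. In its quantum version, the system has a Hamiltonian
\[
H(\mu)=\sum_{\ell=1}^m\mu_\ell E_\ell ,
\]
where the local operators $E_\ell$ are known and the coefficients $\mu_\ell$ are not. The learner receives copies of the Gibbs state
\[
\rho_\beta(\mu)=\frac{e^{-\beta H(\mu)}}{Z_\beta(\mu)},\qquad Z_\beta(\mu)=\Tr e^{-\beta H(\mu)},
\]
and has to estimate $\mu$. Anshu, Arunachalam, Kuwahara and Soleimanifar~\cite{AAKS} proved that polynomially many copies are enough at every inverse temperature $\beta$.

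\paragraph{The difficulty.}
Their theorem rests on a lower bound for the Hessian of $\log Z_\beta$. For classical spins such a bound is easy, because flipping a spin changes the probability of a configuration by a bounded factor. The quantum analog would be an inequality $U\rho U^\dagger\preceq C\rho$ for local unitaries $U$, that is, a bound on $\|\rho^{-1/2}U\rho^{1/2}\|$. At low temperature this norm can grow with the size of the system~\cite{Bouch}. Much of the work in~\cite{AAKS} and in later proofs goes into finding substitutes for the missing inequality.

\paragraph{This work.}
We show that no substitute is needed. The proof can be arranged so that a local operator is never moved past a power of $\rho$, and then two short lemmas suffice. The contribution is this argument, not the bound: stronger bounds are now known by longer proofs (Section~\ref{sec:previous}). Sections~\ref{sec:prelim}--\ref{sec:variance} contain the whole proof and assume only the textbook results listed in Section~\ref{sec:facts}.

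\section{Main result}

Consider $n$ qudits of dimension $d$. Each term $E_\ell$ is Hermitian and is supported on a set $S_\ell$ of at most $\kappa$ sites. For some integer $g$, we assume
\begin{equation}\label{eq:model}
\Tr E_\ell=0,\qquad \Tr[E_kE_\ell]=d^n\delta_{k\ell},\qquad \sum_{\ell:\,i\in S_\ell}\|E_\ell\|\le g\quad\text{for every site }i .
\end{equation}
The second condition gives $\|E_\ell\|\ge1$, so each site lies in at most $g$ of the sets $S_\ell$. The geometrically local Hamiltonians of~\cite{AAKS} are a special case. There $\|E_\ell\|=1$, and $g$ is the maximum number of terms at a site, a constant fixed by the geometry. Our $\cO(\cdot)$ notation hides only $d$, $\kappa$ and $g$.

\begin{problem}[Hamiltonian learning]\label{prob}
Let $\beta,\eps>0$ and $\delta\in(0,1)$ be known, and let $\mu\in[-1,1]^m$ be unknown. From $N$ copies of $\rho_\beta(\mu)$, produce $\hat\mu$ such that $\|\hat\mu-\mu\|_2\le\eps$ with probability at least $1-\delta$.
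\end{problem}

\begin{thm}[Sample-efficient learning]\label{thm:main}
Put $\Delta_\beta=\kappa^2g\,(2\beta g+\log d)$. Problem~\ref{prob} can be solved by measuring only the operators $E_\ell$, on
\[
N=\kappa g\left\lceil\frac{128\,g^2e^{12\Delta_\beta}}{\beta^2\eps^2}\,m^3\log\frac{2m}{\delta}\right\rceil
\]
copies of the Gibbs state.
\end{thm}

We may assume $\eps<\sqrt m$, since otherwise $\hat\mu=0$ is a valid answer. The rounding then costs at most a factor of two, and
\[
N=\cO\!\left(\frac{e^{\cO(\beta)}}{\beta^2\eps^2}\cdot m^3\cdot\log\frac{2m}{\delta}\right).
\]
The main theorem of~\cite{AAKS} is this bound with $e^{\cO(\beta^c)}/\beta^{\tilde c}$ as the temperature factor, for constants $c,\tilde c\ge1$ that depend on the lattice. Theorem~\ref{thm:main} therefore gives their result in full, with $c=1$ and $\tilde c=2$, and it does not require a lattice.

\section{Proof overview}

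\subsection{Maximum entropy estimation and strong convexity}

We keep the algorithm of~\cite{AAKS}. It forms estimates $\hat e_\ell$ of the expectations $e_\ell=\Tr[\rho_\beta(\mu)E_\ell]$, and returns a minimizer $\hat\mu$ of the dual of the maximum entropy program,
\begin{equation}\label{eq:program}
\hat L(\lambda)=\log Z_\beta(\lambda)+\beta\sum_{\ell=1}^m\lambda_\ell\hat e_\ell,\qquad\lambda\in[-1,1]^m .
\end{equation}
The minimizer is stable under errors in $\hat e$ if $\log Z_\beta$ is strongly convex. The second derivative of $\log Z_\beta$ in a direction $v$ is $\beta^2$ times a variance of $W=\sum_\ell v_\ell E_\ell$, namely the Kubo--Mori variance $\KM(W)$. So the task is to prove
\[
\KM(W)\ge e^{-\cO(1+\beta)}\|v\|_\infty^2 .
\]

\subsection{Lower bounding the variance: the classical case}

Let $p$ be a Gibbs distribution on $\{\pm1\}^n$, and shift $W$ to have mean zero. Write $x'$ for the configuration $x$ with one fixed spin flipped, and put $b(x)=W(x)-W(x')$. Since $b(x')=-b(x)$, the Cauchy--Schwarz inequality gives
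\begin{equation}\label{eq:classical}
\sum_x\sqrt{p(x)p(x')}\,b(x)^2=2\sum_x\sqrt{p(x)}\,W(x)\cdot\sqrt{p(x')}\,b(x)\le2\sqrt{\Var W}\,\max|b| .
\end{equation}
The function $b$ depends on a bounded number of spins, so the left side is at least $e^{-\cO(1+\beta)}\max|b|^2$. Hence $\Var W\ge e^{-\cO(1+\beta)}\max|b|^2$. Because of the weight $\sqrt{p(x)p(x')}$, inequality~\eqref{eq:classical} never compares $p(x')$ with $p(x)$.

\subsection{Lower bounding the variance: the quantum case}

The spin flip becomes a local unitary $U$, and $b$ becomes the commutator $B=[W,U]$, which is again strictly local. The left side of~\eqref{eq:classical} becomes the square of the Kubo--Martin--Schwinger (KMS) norm,
\[
\|B\|_\rho^2=\Tr[\sr B\sr B^\dagger].
\]
When we expand the first $B$ as $WU-UW$, the operator $W$ stands next to a factor $\sr$ in both terms. So Cauchy--Schwarz applies as before, and Lemma~\ref{lem:upper} bounds $\|B\|_\rho^2$ by a multiple of $\|B\|\sqrt{\KM(W)}$. In the other direction, Lemma~\ref{lem:lower} shows that $\|B\|_\rho^2\ge e^{-\cO(1+\beta)}\|B\|^2$. It remains to choose $U$ with $\|B\|\ge\|v\|_\infty$, which averaging provides.

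Both lemmas use a single property of $H$: the sum of the terms that touch a bounded region has bounded norm.

\section{Further discussions}

\subsection{Connection to previous work}\label{sec:previous}

\paragraph{Other proofs.}
The proof in~\cite{AAKS} uses quantum belief propagation to pass from the Hessian to the variance of a quasi-local operator. It then needs Lieb--Robinson bounds, and tail bounds for the action of a local unitary on the spectra of both that operator and $H$.

Anshu, Arunachalam, Chen and Hwang give a simplified proof for bounded-degree Hamiltonians in~\cite[Appendix~D]{AACH}. Their approach, as outlined in Section~1.2 of that paper, passes from the Hessian to the ordinary variance. It controls the effect of a local unitary through the Petz--R\'enyi quantity $\Tr[(U\rho U^\dagger)^p\rho^{1-p}]$ with $p>1$, which calls for an estimate on imaginary-time evolution. Our proof has neither step. It bounds the Hessian directly, and no negative power of $\rho$ occurs in its estimates.

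Ji and Wang~\cite{JW} prove the stronger statement $\nabla^2\log Z_\beta\succeq\beta^2e^{-\cO(1+\beta)}\iden$ on lattices, which gives a sample complexity linear in $m$. They use spectrally filtered operators, Lieb--Robinson bounds and a quasi-local Laplacian. We do not recover their result.

Other works also make the running time efficient. They use cluster expansions at high temperature~\cite{HKT}, polynomial approximation and sum-of-squares relaxations~\cite{BLMT}, operator Fourier transforms~\cite{CAN}, or stationarity under a Gibbs sampler~\cite{Ber,Yang}. The sample lower bound that accompanies the main theorem of~\cite{AAKS} is a separate result, strengthened in~\cite{HKT}, and we do not revisit it.

\paragraph{Ideas taken from earlier work.}
The estimator, the reduction to strong convexity (Lemma~\ref{lem:reduction}) and the use of a Haar-random local unitary (Lemma~\ref{lem:unitary}) come from~\cite{AAKS}; see also~\cite[Remark~4.5]{HKT} for the reduction in $\ell_\infty$-norm.

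Detecting coefficients through the KMS norm of a local commutator is an idea of Chen, Anshu and Nguyen, who proved an inequality of the type of Lemma~\ref{lem:lower}~\cite[Lemmas~III.6 and~III.7]{CAN}. Its constant was improved to $e^{\cO(\beta)}$ in~\cite{JW}, and related estimates appear in~\cite[Section~3.2]{Yang}. Those proofs use frequency cutoffs. Ji and Wang also pair the commutator with a filtered commutator in the KMS inner product.

The weighted Cauchy--Schwarz step in Lemma~\ref{lem:upper} is of the kind used for the Bogoliubov and Falk--Bruch inequalities~\cite{FB,DLS}, and a form of the scalar bound~\eqref{eq:logmean} also appears in~\cite{AACH}. Differentiating an interpolation inequality at an endpoint is a standard device; see~\cite{SBT} for its use in trace inequalities.

To our knowledge, the new points are the direct bound on the unfiltered commutator in Lemma~\ref{lem:upper}, the interpolation proof of Lemma~\ref{lem:lower}, and the observation that these two suffice.

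\subsection{Open questions}

Is there an equally short proof of the volume-independent bound of~\cite{JW}? It would have to use more about $\rho$ than Definition~\ref{def:regular}. To see this, let $W$ be the sum of the Pauli $Z$ operators on an even number $n$ of qubits, and let $\rho\propto e^{-|W|}$. The argument of Lemma~\ref{lem:gibbs} shows that $\rho$ is $(2+\log2)|X|$-regular on every set $X$. However, $W$ takes each value $w$ with probability at most $e^{-|w|}$. Its variance is therefore bounded, while $\|v\|_2^2=n$.

One can also ask whether Lemmas~\ref{lem:upper} and~\ref{lem:lower} shorten the analysis of the time-efficient algorithms. Like the theorem it reproves, Theorem~\ref{thm:main} concerns only the number of copies.

\section{Preliminaries}\label{sec:prelim}

\subsection{Some mathematical facts}\label{sec:facts}

Logarithms are natural. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. They satisfy
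\[
|\Tr[AB]|\le\|A\|_1\|B\|,\qquad|\Tr[AB]|\le\|A\|_F\|B\|_F,\qquad\|ABC\|_F\le\|A\|\,\|B\|_F\,\|C\| .
\]

\begin{fact}\label{fact}
The following results are standard~\cite{Bhatia,Hoeffding,Rudin}.
\begin{enumerate}
\item[1)] \emph{(Duhamel)} For square matrices $A,C$, we have $\frac{d}{dt}e^{A+tC}\big|_{t=0}=\int_0^1e^{(1-s)A}Ce^{sA}\,ds$.
\item[2)] \emph{(Weyl)} For Hermitian $A,C$, the $j$th largest eigenvalues of $A$ and of $A+C$ differ by at most $\|C\|$.
\item[3)] \emph{(Hoeffding)} The average of $M$ independent random variables in $[-g,g]$ is farther than $\eta$ from its expectation with probability at most $2e^{-M\eta^2/(2g^2)}$.
\item[4)] \emph{(Three lines)} Let $f$ be entire, and bounded on the strip $0\le\re z\le1$. If $|f(it)|\le M_0$ and $|f(1+it)|\le M_1$ for all real $t$, where $M_0,M_1>0$, then $|f(s)|\le M_0^{1-s}M_1^s$ for $s\in[0,1]$.
\end{enumerate}
\end{fact}

Let $\rho$ be a positive definite state. The \emph{KMS norm} of an operator $B$ and the \emph{Kubo--Mori variance} of a Hermitian operator $W$ are
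\[
\|B\|_\rho=\|\rho^{1/4}B\rho^{1/4}\|_F,\qquad\KM(W)=\int_0^1\Tr[\rho^{1-s}W\rho^sW]\,ds-\Tr[\rho W]^2 .
\]
Adding a real multiple of $\iden$ to $W$ does not change $\KM(W)$.

\subsection{Local Hamiltonians and their Gibbs states}

\begin{definition}\label{def:regular}
A positive definite state $\rho$ is \emph{$\Delta$-regular on a set of sites $X$} if there is a positive definite state $\gamma$ on the other sites such that
\[
K:=\log\rho-\iden_X\otimes\log\gamma\qquad\text{satisfies}\qquad\|K\|\le\Delta .
\]
If $X$ contains every site, $\gamma$ is the scalar $1$.
\end{definition}

\begin{lem}[Gibbs states are regular]\label{lem:gibbs}
For $\lambda\in[-1,1]^m$ and every $X$, the state $\rho_\beta(\lambda)$ is $\Delta$-regular on $X$ with $\Delta=|X|(2\beta g+\log d)$.
\end{lem}

\begin{proof}
Write $H(\lambda)=\iden_X\otimes H'+V$, where $V$ collects the terms whose support meets $X$. By~\eqref{eq:model}, $\|V\|\le g|X|$. Take $\gamma=e^{-\beta H'}/Z'$, where $Z'=\Tr e^{-\beta H'}$. Then
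\[
K=-\beta V-\log\big(Z_\beta(\lambda)/Z'\big)\,\iden .
\]
By Weyl's inequality, $Z_\beta(\lambda)$ is within a factor $e^{\beta\|V\|}$ of $d^{|X|}Z'$. Hence $\|K\|\le2\beta\|V\|+|X|\log d$.
\end{proof}

\subsection{From a global operator to a local commutator}

\begin{lem}\label{lem:unitary}
Let $v\in\mathbb R^m$ and $W=\sum_kv_kE_k$. There are a set $X$ of at most $\kappa^2g$ sites and a unitary $U$ such that $U$ and $[W,U]$ are supported on $X$, and $\|[W,U]\|\ge\|v\|_\infty$.
\end{lem}

\begin{proof}
Choose $\ell$ with $|v_\ell|=\|v\|_\infty$. At most $\kappa g$ of the sets $S_k$ meet $S_\ell$, counting $S_\ell$ itself. Let $X$ be their union. If $U$ is supported on $S_\ell$, then $U$ and $[W,U]$ are supported on $X$.

Let $U$ be Haar random on $S_\ell$. As $E_\ell$ is traceless, $\mathbb E[UE_\ell U^\dagger]=0$, and so
\[
\mathbb E\,\Tr\big[E_\ell U^\dagger[W,U]\big]=\mathbb E\,\Tr[UE_\ell U^\dagger W]-\Tr[E_\ell W]=-d^nv_\ell .
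\]
The trace on the left has modulus at most $\|E_\ell\|_F\|[W,U]\|_F\le d^n\|[W,U]\|$. Thus some $U$ has $\|[W,U]\|\ge|v_\ell|$.
\end{proof}

\subsection{Convex optimization applied to Hamiltonian learning}

Fix $\lambda,v\in\mathbb R^m$, and put $\rho=\rho_\beta(\lambda)$, $W=\sum_\ell v_\ell E_\ell$ and $Z(t)=Z_\beta(\lambda+tv)$. Duhamel's formula gives $Z'(t)=-\beta\Tr[e^{-\beta H(\lambda+tv)}W]$, and then $Z''(0)=\beta^2Z(0)\int_0^1\Tr[\rho^{1-s}W\rho^sW]\,ds$. Therefore
\begin{equation}\label{eq:derivatives}
v^\top\nabla\log Z_\beta(\lambda)=-\beta\Tr[\rho W],\qquad v^\top\nabla^2\log Z_\beta(\lambda)\,v=\beta^2\,\KM(W).
\end{equation}

\begin{lem}[Number of copies from a Hessian bound]\label{lem:reduction}
Let $\alpha>0$, and suppose that $v^\top\nabla^2\log Z_\beta(\lambda)\,v\ge\alpha\|v\|_\infty^2$ for all $\lambda\in[-1,1]^m$ and $v\in\mathbb R^m$. Then Problem~\ref{prob} can be solved by measuring the $E_\ell$ on $\kappa gM$ copies, where
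\[
M=\left\lceil\frac{8g^2\beta^2m^3}{\alpha^2\eps^2}\log\frac{2m}\delta\right\rceil .
\]
\end{lem}

\begin{proof}
Each support meets fewer than $\kappa g$ others. Greedy coloring therefore splits the terms into at most $\kappa g$ classes, with disjoint supports inside each class. For each class, measure all its terms together on $M$ fresh copies, and let $\hat e_\ell$ be the average outcome of $E_\ell$. Put $\eta=\alpha\eps/(2\beta m^{3/2})$. The outcomes lie in $[-g,g]$, so Hoeffding's inequality and a union bound give $\|\hat e-e\|_\infty\le\eta$ with probability at least $1-\delta$.

Assume this event. Let $\hat\mu$ minimize~\eqref{eq:program} over $[-1,1]^m$, and put $v=\hat\mu-\mu$. By~\eqref{eq:derivatives}, $\nabla\hat L(\mu)=\beta(\hat e-e)$. The segment from $\mu$ to $\hat\mu$ stays in the cube, so Taylor's theorem gives
\[
0\ge\hat L(\hat\mu)-\hat L(\mu)\ge\beta\,v^\top(\hat e-e)+\frac\alpha2\|v\|_\infty^2\ge-\beta m\eta\|v\|_\infty+\frac\alpha2\|v\|_\infty^2 .
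\]
Hence $\|v\|_\infty\le2\beta m\eta/\alpha=\eps/\sqrt m$, and $\|v\|_2\le\eps$.
\end{proof}

\section{Strong convexity of $\log Z_\beta(\lambda)$}\label{sec:convexity}

\begin{thm}[Strong convexity]\label{thm:convexity}
For all $\beta>0$, $\lambda\in[-1,1]^m$ and $v\in\mathbb R^m$,
\[
v^\top\nabla^2\log Z_\beta(\lambda)\,v\ge\alpha\|v\|_\infty^2\ge\frac\alpha m\|v\|_2^2,\qquad\text{where }\alpha=\frac{\beta^2}4e^{-6\Delta_\beta}.
\]
\end{thm}

Theorem~\ref{thm:main} is Lemma~\ref{lem:reduction} with this value of $\alpha$. We deduce Theorem~\ref{thm:convexity} from the following inequality, which is proved in Section~\ref{sec:variance}.

\begin{thm}[Variance bound]\label{thm:variance}
Let $\rho$ be $\Delta$-regular on $X$. Let $W$ be Hermitian and $U$ unitary, with both $U$ and $[W,U]$ supported on $X$. Then
\[
\KM(W)\ge\tfrac14e^{-6\Delta}\,\|[W,U]\|^2 .
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:convexity}]
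Take $W$, $X$ and $U$ from Lemma~\ref{lem:unitary}. Since $|X|\le\kappa^2g$, Lemma~\ref{lem:gibbs} shows that $\rho=\rho_\beta(\lambda)$ is $\Delta_\beta$-regular on $X$. Theorem~\ref{thm:variance} gives $\KM(W)\ge\frac14e^{-6\Delta_\beta}\|v\|_\infty^2$. Now apply~\eqref{eq:derivatives}.
\end{proof}

\section{Lower bound on the Kubo--Mori variance}\label{sec:variance}

In this section $\rho$ is any state that is $\Delta$-regular on $X$, and $\gamma$ and $K$ are as in Definition~\ref{def:regular}. Both lemmas use the fact that operators supported on $X$ commute with $\iden_X\otimes\log\gamma$.

\subsection{The variance controls the KMS norm of a commutator}

\begin{lem}\label{lem:upper}
Let $W$ and $U$ be as in Theorem~\ref{thm:variance}, and put $B=[W,U]$. Then
\[
\|B\|_\rho^2\le2\|B\|\sqrt{(1+4\Delta)\,\KM(W)} .
\]
\end{lem}

\begin{proof}
Shifting $W$ changes neither $B$ nor $\KM(W)$, so assume $\Tr[\rho W]=0$. Work in an orthonormal eigenbasis of $\rho$, with eigenvalues $p_j$, and put $x_{jk}=|\log p_j-\log p_k|$. Then $\KM(W)=\sum_{j,k}L_{jk}|W_{jk}|^2$, where
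\begin{equation}\label{eq:logmean}
L_{jk}=\int_0^1p_j^{1-s}p_k^s\,ds\ge p_j\int_0^1e^{-sx_{jk}}\,ds\ge\frac{p_j}{1+x_{jk}} .
\end{equation}
The last step uses $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. For any operator $A$, we have $\Tr[\sr WA]=\sum_{j,k}\sqrt{p_j}\,W_{jk}A_{kj}$. By~\eqref{eq:logmean} and two applications of Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\big|\Tr[\sr WA]\big|^2\le\KM(W)\sum_{j,k}(1+x_{jk})|A_{kj}|^2\le\KM(W)\,\|A\|_F\Big(\|A\|_F+\|[\log\rho,A]\|_F\Big).
\end{equation}
Take $A=P\sr\,Q$, with $P$ and $Q$ supported on $X$. Then
\[
[\log\rho,A]=[K,P]\sr\,Q+P\sr\,[K,Q].
\]
As $\|\sr\|_F=1$, we get $\|A\|_F\le\|P\|\|Q\|$ and $\|[\log\rho,A]\|_F\le4\Delta\|P\|\|Q\|$. So~\eqref{eq:cs} yields
\begin{equation}\label{eq:PQ}
\big|\Tr[\sr\,WP\sr\,Q]\big|\le\|P\|\,\|Q\|\sqrt{(1+4\Delta)\,\KM(W)} .
\end{equation}
Finally,
\[
\|B\|_\rho^2=\Tr\big[\sr\,(WU-UW)\sr\,B^\dagger\big]=\Tr\big[\sr\,WU\sr\,B^\dagger\big]-\overline{\Tr\big[\sr\,WU^\dagger\sr\,B\big]} .
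\]
Apply~\eqref{eq:PQ} with $(P,Q)=(U,B^\dagger)$ and with $(P,Q)=(U^\dagger,B)$.
\end{proof}

\subsection{The KMS norm of a local operator controls its operator norm}

\begin{lem}\label{lem:lower}
Every operator $B$ supported on $X$ satisfies $\|B\|_\rho^2\ge e^{-\Delta}\|B\|^2$.
\end{lem}

\begin{proof}
We may assume $\|B\|=1$. Then $\|B\|_\rho>0$, because $\rho$ is invertible. Choose unit vectors $\phi,\psi$ on $X$ with $\langle\psi|B|\phi\rangle=1$, put $T=|\phi\rangle\langle\psi|$, and define
\[
f(z)=\Tr\Big[\big(T\otimes\gamma^{1-z/2}\big)\,\rho^{z/4}B\rho^{z/4}\Big].
\]
This is a finite linear combination of functions $e^{az}$ with $a$ real. It is therefore entire, and bounded on the strip $0\le\re z\le1$. Imaginary powers of $\rho$ and $\gamma$ are unitary, so for real $t$,
\[
|f(it)|\le\|T\otimes\gamma\|_1\,\|B\|=1,\qquad|f(1+it)|\le\|T\otimes\gamma^{1/2}\|_F\,\|\rho^{1/4}B\rho^{1/4}\|_F=\|B\|_\rho .
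\]
The three-lines theorem gives $\re f(s)\le\|B\|_\rho^s$ for $s\in[0,1]$. Equality holds at $s=0$, since $f(0)=\langle\psi|B|\phi\rangle\Tr\gamma=1$. Comparing right derivatives at $0$, we find
\[
\re f'(0)\le\log\|B\|_\rho .
\]
Because $B$ commutes with $\iden_X\otimes\log\gamma$,
\begin{align*}
f'(0)&=\tfrac14\Tr\Big[(T\otimes\gamma)\big((\log\rho)B+B\log\rho-2(\iden_X\otimes\log\gamma)B\big)\Big]\\
&=\tfrac14\Tr\big[(T\otimes\gamma)(KB+BK)\big].
\end{align*}
Thus $|f'(0)|\le\Delta/2$, and $\log\|B\|_\rho\ge-\Delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variance}}

Lemmas~\ref{lem:upper} and~\ref{lem:lower}, applied to $B=[W,U]$, give
\[
e^{-\Delta}\|B\|^2\le\|B\|_\rho^2\le2\|B\|\sqrt{(1+4\Delta)\,\KM(W)} .
\]
Hence $\|B\|^2\le4(1+4\Delta)e^{2\Delta}\,\KM(W)\le4e^{6\Delta}\,\KM(W)$. This proves Theorem~\ref{thm:variance}, and with it Theorems~\ref{thm:convexity} and~\ref{thm:main}. \qed

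\end{document}
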